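# The Hierarchy of SVMs in Deep Attention Is a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Tarzanagh, Li, Thrampoulidis and Oymak showed that one attention layer is biased toward a support vector machine (SVM) that separates tokens. They proposed to view multilayer transformers as a hierarchy of such SVMs. We determine how far this view extends when their layer is stacked $L$ times, with each layer supplying the query of the next. **(1)** For almost every overparameterized dataset, each layer on the regularization path has norm at most logarithmic in the norm of the next. The first layer therefore cannot approach hard selection until the radius is a tower of exponentials of height $L$. **(2)** This bound is sharp. For nearly orthonormal tokens, the regularization path and suitably initialized gradient descent do approach a hierarchy of SVMs, and we find the exact iterated-logarithm rate of every layer. **(3)** The slow layers can control the training error. On a fixed open set of datasets, normalized and clipped gradient descent converge to the optimal risk, but fitting the labels takes a tower of height $L+O(1)$ iterations. Normalizing each layer separately takes $O(L)$ iterations. This separation also occurs in masked self-attention with residual connections.

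## 1 Introduction

An attention layer decides which input tokens to pass on. For one layer, this decision has a max-margin description [TLZO23, TLTO23]: the weights diverge toward an SVM solution that separates one token of each sequence from the others. The authors of [TLTO23] suggest that a deep transformer is a hierarchy of these SVMs, and they leave multilayer models and convergence rates open. Rates have since been proved for one layer on suitable data [VDT24].

> **Q:** Does every layer of a deep attention model become an SVM? If so, how much training does this take?

We study the cross-attention layer of [TLTO23] composed with itself. Example $i\in[n]$ has a label $Y_i\in\{\pm1\}$, a query $z_i\in\mathbb R^d$, and a matrix $X_i\in\mathbb R^{T\times d}$ whose rows are the tokens $x_{it}$. With $\mathbb S$ denoting the softmax, the model is
$$z_i^0=z_i,\qquad s_i^j=\mathbb S(X_iW_jz_i^{j-1}),\qquad z_i^j=X_i^\top s_i^j\qquad(j=1,\dots,L).\tag{1}$$
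This is multi-hop retrieval: what one layer retrieves becomes the next query. As in [TLTO23], the head $v$ is fixed and the attention weights are trained on
$$\mathcal L(W)=\frac1n\sum_{i=1}^n\ell(Y_iv^\top z_i^L),\qquad W=(W_1,\dots,W_L).$$

Our results share one intuition. A lower layer helps only by enlarging the margin of the layer above it. If layer $j$ leaves weight $e^{-\theta}$ on unwanted tokens, layer $j+1$ can compensate by adding about $e^{-\theta}\|W_{j+1}\|^2$ to its squared norm. Layer $j$ itself pays about $\theta^2$. These costs balance at $\theta\approx2\log\|W_{j+1}\|$, so each layer loses one logarithm.

We prove the following.

- **A universal separation of scales (Sec. 3).** If the tokens are linearly independent, every stationary point with weight decay satisfies $\|W_j\|\le C\log(2+\|W_{j+1}\|)$. The constant is independent of the depth, loss, head and decay strength (Thm 1).

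- **The hierarchy and its exact rates (Sec. 4).** For nearly orthonormal tokens, each lower layer on the regularization path selects the tokens that maximize the next layer's margin, and it aligns with their SVM (Thm 2). Gradient descent converges locally to such hierarchies, with $W_j(k)\sim2\log^{(L-j+1)}(k)\,W_j^{\rm mm}$ for $j<L$ (Thm 3). Without a rank condition, the SVM description fails on an open set of datasets (Prop. 1).

- **Non-elementary training time (Secs. 5–6).** On one open set of datasets, the same for all depths, gradient descent with any schedule of short steps needs a tower of height $L$ iterations to fit the labels. The height is tight up to an additive constant, while layerwise normalization needs $O(L)$ iterations (Thm 4).

To our knowledge, earlier lower bounds for reaching the attention SVM are singly exponential in the inverse accuracy [VDT24]. The closest lower bound in terms of depth is also singly exponential [Sha19].

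**Overview.** Section 2 defines hierarchies of SVMs. Sections 3–6 state the results, Section 7 reviews earlier work, and Section 8 discusses limitations and open problems. The appendix contains the proofs.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $G_j=\nabla_{W_j}\mathcal L$, and $\Delta f(k)=f(k+1)-f(k)$. The $r$-fold iterated logarithm is $\log^{(r)}$. The tower function is given by $\operatorname{tow}(0)=1$ and $\operatorname{tow}(r+1)=2^{\operatorname{tow}(r)}$. Positive constants $c,C$ may change between lines, and $f\asymp g$ means $cg\le f\le Cg$.

**Assumption 1** (in force throughout). We have $L,T\ge2$. The loss is continuously differentiable with $\ell'<0$. In each sequence, a unique index $\mathrm{opt}_i$ maximizes the score $Y_iv^\top x_{it}$.

The risk is then bounded below by $\mathcal L_\star=\frac1n\sum_i\ell(Y_iv^\top x_{i\,\mathrm{opt}_i})$.

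**Optimization algorithms.** We consider the regularization path and gradient methods with a common step size $\eta_k>0$ for all layers:
$$\bar W(R)\in\arg\min\Big\{\mathcal L(W):\ \textstyle\sum_j\|W_j\|^2\le R^2\Big\},\tag{RP}$$
$$W(k+1)=W(k)-\eta_k\nabla\mathcal L(W(k)).\tag{GD}$$
Put $S_k=\sum_{k'<k}\eta_{k'}$. The method has *steps at most $D$* if $\|\Delta W(k)\|\le D$ for all $k$. Examples are normalized GD, with $\eta_k=D/\|\nabla\mathcal L\|$, and clipped GD, with $\eta_k=\min(\eta,D/\|\nabla\mathcal L\|)$.

### 2.1 Hierarchies of hard-margin SVMs

A *selection* $\alpha$ assigns an index $\alpha_i^j\in[T]$ to every sequence and layer. Put $\bar z_i^0=z_i$, $\bar z_i^j=x_{i\alpha_i^j}$ and $e_{it}^j=x_{i\alpha_i^j}-x_{it}$. The SVM of layer $j$ is that of [TLTO23], with the tokens selected by layer $j-1$ as queries:
$$W_j^{\rm mm}=\arg\min_W\|W\|\quad\text{subject to}\quad (e_{it}^j)^\top W\bar z_i^{j-1}\ge1\quad\text{for all }i\text{ and }t\ne\alpha_i^j.$$

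**Definition 1 (Stable hierarchy).** A selection is a *stable hierarchy* if the following hold.

- **H.1** All $L$ SVMs are feasible, and $\alpha^L=\mathrm{opt}$.
- **H.2** $(e_{i\tau}^{j+1})^\top W_{j+1}^{\rm mm}e_{it}^j>0$ for all $j<L$, $i$, $t\ne\alpha_i^j$ and $\tau\ne\alpha_i^{j+1}$.
- **H.3** $W_j^{\rm mm}$ has rank $n$ for $j\ge2$.

Condition H.2 is a form of local optimality: moving attention off a selected token lowers that sequence's margins in the next layer. Condition H.3 ensures that every sequence matters to that layer. We use two levels of overparameterization.

**Assumption 2.** The $nT$ tokens are linearly independent and the queries are nonzero.

**Assumption 3.** The Gram matrices of the tokens and of the queries are each within $\epsilon_0$ of the identity. Here $\epsilon_0=\epsilon_0(n,T)\in(0,1)$ is fixed in Appendix A.2.

Assumption 2 holds for almost all datasets when $d\ge nT$. Assumption 3 implies it, and holds with probability tending to one for independent uniform unit vectors as $d\to\infty$. Both allow $z_i=x_{i1}$.

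**Lemma 1.** *Under Assumption 3, every selection with $\alpha^L=\mathrm{opt}$ is a stable hierarchy.*

## 3 Understanding the Scales of the Layers

The separation of scales comes from an inequality that holds at every point of parameter space.

**Lemma 2.** *Under Assumption 2 there is a constant $C$, depending only on the tokens and queries, such that for all $W$, $j<L$ and $P\ge e$,*
$$|\langle W_j,G_j\rangle|\le C\log P\left(\|G_j\|+\frac{\|W_{j+1}\|\,\|G_{j+1}\|}{P}\right).$$

**Theorem 1 (Separation of scales).** *Under Assumption 2, the following hold for all $j<L$, with $C$ depending only on the tokens and queries.*

*(a) For every $\lambda>0$, every stationary point of $\mathcal L+\frac\lambda2\sum_j\|W_j\|^2$ satisfies*
$$\|W_j\|\le C\log(2+\|W_{j+1}\|).\tag{2}$$

*(b) Let $W_j=K_jQ_j^\top$ with $K_j,Q_j\in\mathbb R^{d\times m}$ and $m\ge n$. Then (2) holds at every local minimizer of $\mathcal L+\frac\lambda2\sum_j(\|K_j\|^2+\|Q_j\|^2)$.*

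*(c) Run (GD) from any point with steps at most 1, and let $\Lambda_j(k)=1+\|W_j(0)\|+\sum_{k'<k}\|\Delta W_j(k')\|$. Then*
$$\|W_j(k)\|^2\le\|W_j(0)\|^2+C\Lambda_j(k)\log(2+\Lambda_{j+1}(k)).$$

By (c), any run whose path lengths satisfy $\Lambda_j=O(1+\|W_j\|)$ in all layers has $\|W_j(k)\|=O(\log^{(L-j)}k)$.

The proof works for any differentiable head. It also permits fixed differentiable maps between layers, such as value matrices or MLPs, if their Jacobians are uniformly bounded and their outputs stay uniformly away from zero.

**Corollary 1.** *Under Assumption 2, $\|\bar W_j(R)\|=O(\log^{(L-j)}R)$. Moreover, there is $c>0$, depending only on the tokens and queries, such that at every depth $L$ and every radius $R\le\operatorname{tow}(L)$, all first-layer attention weights of $\bar W(R)$ are at least $c$.*

For one layer, the unselected attention weights decay exponentially in $R$ [TLTO23, Thm 2]. Corollary 1 rules out any depth-uniform analogue with an elementary bound on the radius, for almost every overparameterized dataset.

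## 4 Convergence to a Hierarchy of SVMs

We now show that the lower layers do become SVMs, at exactly the scale that Theorem 1 permits.

### 4.1 Global guarantees for the regularization path

**Theorem 2.** *Suppose Assumption 3 holds. Every sequence of radii tending to infinity has a subsequence along which, for some stable hierarchy $\alpha$,*
$$\frac{\bar W_L(R)}R\to\frac{W_L^{\rm mm}}{\|W_L^{\rm mm}\|},\qquad\frac{\bar W_j(R)}{2\log^{(L-j)}R}\to W_j^{\rm mm}\quad(j<L).$$
*For each $j<L$, the tokens $\alpha^j$ maximize the margin $1/\|W_{j+1}^{\rm mm}\|$ given $\alpha^{j+1}$.*

The hierarchy is thus determined from the top down. If the successive maximizers are unique, the whole path converges.

### 4.2 Local convergence of gradient descent

A run *converges to $\alpha$* if every $W_j(k)$ diverges in norm and converges in direction to $W_j^{\rm mm}$.

**Theorem 3.** *Let $\alpha$ be a stable hierarchy of an arbitrary dataset. Consider (GD) with steps at most 1 and $S_k\to\infty$.*

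*(a) There are $\mu_0,R_0>0$ such that the run converges to $\alpha$ whenever $\max_j\|W_j(0)/R-W_j^{\rm mm}\|\le\mu_0$ for some $R\ge R_0$. Any constant step size is allowed if $R_0$ is large enough.*

*(b) Every run that converges to $\alpha$, from any initialization, satisfies*
$$\frac{W_L(k)}{\log S_k}\to W_L^{\rm mm},\qquad\frac{W_j(k)}{2\log^{(L-j+1)}S_k}\to W_j^{\rm mm}\quad(j<L).$$

With a constant step size, the excess risk is therefore $k^{-1+o(1)}$, while the attention left on unselected tokens in layer $j<L$ is
$$\max_i\big(1-s^j_{i\alpha_i^j}\big)=\big(\log^{(L-j)}k\big)^{-2+o(1)}.$$
Bounded steps give $\|W_L(k)\|=O(k)$, so normalized GD removes at most one logarithm.

### 4.3 When does the SVM description fail?

A layer receives little signal from sequences that are not support vectors in the layer above. For this reason H.3 cannot be dropped.

**Proposition 1.** *Let $L=n=T=2$, $d\ge2$ and $0<\epsilon<1/3$. On a nonempty open set of datasets, the following holds for (GD) from zero with steps at most 1 and $S_k\to\infty$. All attention vectors converge to a one-hot selection satisfying H.1 and H.2. However, the limiting direction of $W_1$ has less than $3\epsilon$ times the SVM margin of the tokens it selects.*

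## 5 Tower Time to Fit the Training Set

In Section 4 the risk converges quickly although the lower layers are slow. We now give datasets on which one example cannot be classified until the first layer has sharpened.

Let $M_1=\max_{[-1,1]}|\ell'|$ and $\kappa=M_1/\min_{[-1,1]}|\ell'|$, and fix $n\ge40\kappa+1$. Take $d=1$, $T=2$, $v=1$ and all labels $+1$. Let $\mathcal D$ be the open set of datasets with queries in $(0.001,0.002)$ and each token within $0.001$ of
$$(x_{i1},x_{i2})=(0.8,-0.2)\quad(i<n),\qquad(x_{n1},x_{n2})=(0.05,-0.9).$$
This set does not depend on $L$. At every depth, the weights $W_j=10^4$ classify all examples correctly. Let $k_{\rm fit}$ be the first iteration with $z_i^L>0$ for all $i$.

**Theorem 4.** *For every dataset in $\mathcal D$, every $L\ge2$ and every initialization in $[0,1]^L$, the following hold with $C$ independent of $L$.*

*(a) Every method (GD) with steps at most $1/20$ has $k_{\rm fit}>\operatorname{tow}(L)$. So does GD with any constant step size $\eta\le1/(60M_1)$.*

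*(b) Normalized and clipped GD with $D=1/20$ have $k_{\rm fit}\le\operatorname{tow}(L+C)$. Moreover, every $W_j(k)\to\infty$ and $\mathcal L(W(k))\to\mathcal L_\star$.*

*(c) Layerwise normalized GD, defined by $\Delta W_j=-G_j/(20\|G_j\|)$ with $0/0=0$, has $k_{\rm fit}\le CL$.*

At $L=4$ the proof of (a) already gives more than $10^{9000}$ iterations. By (b), the delay is not caused by convergence to a bad local solution. In this model the method in (c) is sign descent.

## 6 Extending the Lower Bound to Residual Self-Attention

Skip connections do not in general remove the tower. Consider sequences with context tokens $x_+,x_-$ and a query token $x_0$, and mask $x_0$ as a key. Layer $j$ simultaneously updates each of the three tokens by
$$x\ \leftarrow\ x+V_j(s_+x_++s_-x_-),\qquad(s_+,s_-)=\mathbb S(x_+^\top W_jx,\ x_-^\top W_jx).$$
The prediction is $v^\top x_0$ after layer $L$. The $V_j$ and $v$ are fixed, and all entries of all $W_j$ are trained.

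**Corollary 2.** *For each $L\ge2$ there are value matrices, a head, and $O(L^2)$ sequences in dimension $3L+1$ for which all bounds on $k_{\rm fit}$ in Theorem 4 hold from zero initialization. Here $k_{\rm fit}$ is again the first iteration with zero training error.*

## 7 Related work

### 7.1 Implicit bias and slow convergence

Logistic regression approaches its SVM direction at a logarithmic rate [SHN+18], and slow margin convergence also occurs in nonlinear networks [SGS26]. Iterated logarithms appear in [SHN+18] as corrections on a measure-zero set of datasets. In Theorems 2 and 3 they are the leading terms of entire layers, on open sets. Homogeneous networks keep their layer norms balanced [DHL18], in contrast with (2).

Gradient descent can need time exponential in depth for scalar linear networks [Sha19], which are the closest precedent for our scalar construction. Softmax policy gradient can need time doubly exponential in the effective horizon [LWCC21]. In both bounds the number of exponentials is fixed.

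### 7.2 Attention and transformers

The attention SVM, token scores and locally optimal directions come from [TLZO23, TLTO23]. Our proof of Theorem 3 follows their plan of trapping the iterates in a cone. The idea that attention selects tokens to maximize a downstream margin appears in [TLZO23] for a jointly trained head.

For one layer, [VDT24] proves global rates for normalized GD and gives an example with directional error $\Omega(1/\log k)$ for GD. Other work treats factorized weights [SCWZ24], next-token prediction [LHI+24] and the polarization of softmax outputs [VRF26].

Iterating (1) is the retrieval rule of modern Hopfield networks [RSL+21], here with a trainable matrix at each step. Multilayer training on structured tasks is analyzed in [NDL24, WNB+25]. Corollary 2 borrows from [NDL24] the device of giving each layer its own output coordinates. Experiments in [ACS+23] find that the gap between SGD and adaptive methods widens with depth.

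## 8 Discussion, Future Directions, and Open Problems

For layers composed through their queries, the hierarchy proposed in [TLTO23] is correct on nearly orthonormal data, but each level costs one exponential. Several questions remain.

- **General residual networks:** Theorems 1–3 concern model (1). They do not cover a layer whose output reaches the head directly through a skip connection. Corollary 2 uses symmetric data and zero initialization. We do not know whether it survives perturbations of a size independent of depth.

- **Arbitrary trajectories:** Theorem 1(c) involves path lengths. Does $\|W_j(k)\|=O(\log^{(L-j)}k)$ hold for every run with bounded steps under Assumption 2?

- **Layerwise methods:** Theorem 4(c) treats one family of datasets. Does layerwise normalization reach stable hierarchies in time polynomial in depth more generally?

---

**Roadmap.** Appendix A records the gradient formulas and proves Lemma 1. Appendix B proves the results of Section 3. Appendices C and D treat the regularization path and gradient descent. Appendix E proves the bounds on training time.

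## A Auxiliary Lemmas

### A.1 Gradient formulas

Let $h_i^j=X_iW_jz_i^{j-1}$ and $b_{it}^j=\partial\mathcal L/\partial h_{it}^j$. Shift invariance of the softmax gives $\sum_tb_{it}^j=0$. By the chain rule,
$$G_j=\sum_{i,t}b_{it}^jx_{it}(z_i^{j-1})^\top,\qquad b_{it}^j=s_{it}^j(x_{it}-z_i^j)^\top W_{j+1}^\top X_i^\top b_i^{j+1}\quad(j<L).\tag{3}$$
For any selection, we can therefore write
$$-G_j=\sum_i\sum_{t\ne\alpha_i^j}b_{it}^j\,e_{it}^j(z_i^{j-1})^\top,\qquad b_{it}^j=c_{it}^js_{it}^j,\tag{4}$$
where, with $\ell_i'=\ell'(Y_iv^\top z_i^L)$,
$$c_{it}^L=\frac{|\ell_i'|}nY_iv^\top(z_i^L-x_{it}),\qquad c_{it}^j=\sum_{\tau\ne\alpha_i^{j+1}}b_{i\tau}^{j+1}(e_{i\tau}^{j+1})^\top W_{j+1}(z_i^j-x_{it})\quad(j<L).\tag{5}$$

### A.2 Proof of Lemma 1

Fix the tokens $\alpha^j$ of one layer. For probability vectors $s=(s_i)_{i\le n}$, let $\Sigma(s)$ be the Gram matrix of the features $e_{it}^j(X_i^\top s_i)^\top$, $t\ne\alpha_i^j$. Put $\Phi(s)=\mathbf 1^\top\Sigma(s)^{-1}\mathbf 1$. We choose $\epsilon_0$ so that H.2 and the following two facts hold.

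- **F.1** $\Sigma(s)$ is positive definite and $\Sigma(s)^{-1}\mathbf 1$ has positive entries, for all $s$. The same holds with the queries $z_i$ in place of $X_i^\top s_i$.
- **F.2** Every minimizer of $\Phi$ consists of one-hot vectors.

Given F.1, the vector $\Sigma^{-1}\mathbf 1$ solves the dual SVM. All constraints are then tight, and $\Phi$ is the squared norm of the solution. That solution is a sum of $n$ rank-one terms with independent left factors and independent right factors. So F.1 gives H.1 and H.3.

Suppose first that both Gram matrices equal the identity. Then $\Sigma(s)$ is block diagonal with blocks $\|s_i\|^2(I+\mathbf 1\mathbf 1^\top)$ of size $T-1$. For the queries $z_i$, the factor $\|s_i\|^2$ is replaced by 1. Hence
$$(\Sigma(s)^{-1}\mathbf 1)_{it}=\frac1{T\|s_i\|^2},\qquad\Phi(s)=\frac{T-1}T\sum_i\frac1{\|s_i\|^2}.$$
The minimizers of $\Phi$ are exactly the vertices of the product of simplices. At each vertex, its derivative along every outgoing edge is positive. Also,
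$$W_{j+1}^{\rm mm}=\sum_i\Big(x_{i\alpha_i^{j+1}}-\frac1T\sum_tx_{it}\Big)x_{i\alpha_i^j}^\top,$$
so every quantity in H.2 equals 1.

These quantities, as well as $\Sigma$, $\Phi$ and $\nabla\Phi$, depend continuously on the Gram matrices, uniformly in $s$. Thus F.1 and H.2 persist for small $\epsilon_0$. Minimizers of $\Phi$ stay near the vertices, where the positive edge derivatives force them to be vertices. This gives F.2. Each condition involves at most two consecutive layers, so $\epsilon_0$ depends only on $n$ and $T$. ∎

## B Separation of Scales

### B.1 Proof of Lemma 2

Let $\mathbf X$ be the $nT\times d$ matrix of all tokens, with least singular value $\sigma_0>0$. Every query $z_i^{j-1}$ has norm at least $r=\min(\sigma_0/\sqrt T,\min_i\|z_i\|)$. By (3), $G_j=\mathbf X^\top B$, where $B$ has rows $b_{it}^j(z_i^{j-1})^\top$. Hence $\|G_j\|\ge\sigma_0r\|b^j\|$. Applying this at layers $j$ and $j+1$ and using (3) again gives
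$$\sum_{i,t}|b_{it}^j|\le C\|G_j\|,\qquad|b_{it}^j|\le Cs_{it}^j\|W_{j+1}\|\|G_{j+1}\|.\tag{6}$$
The difference $h_{it}^j-\log s_{it}^j$ does not depend on $t$, and $\sum_tb_{it}^j=0$. Therefore
$$\langle W_j,G_j\rangle=\sum_{i,t}b_{it}^jh_{it}^j=\sum_{i,t}b_{it}^j\log s_{it}^j.$$
For terms with $s_{it}^j\ge1/P$, use the first bound in (6). For the others, use the second bound and the inequality $s\log(1/s)\le(\log P)/P$, valid for $s\le1/P\le1/e$. ∎

### B.2 Proof of Theorem 1

**(a)** Here $G_j=-\lambda W_j$ for all $j$. Lemma 2 with $P=e+\|W_{j+1}\|^2$ gives $\|W_j\|^2\le C(\|W_j\|+1)\log P$. This implies (2).

**(b)** Drop the layer index. Stationarity gives $GQ=-\lambda K$ and $G^\top K=-\lambda Q$, hence $K^\top K=Q^\top Q$. We claim that $\|G\|_{\rm op}\le\lambda$, by a standard argument for factorized problems (cf. [BMP08]).

If $Q$ has full column rank, then $G^\top GQ=\lambda^2Q$ shows that $G$ has at least $m\ge n$ singular values equal to $\lambda$. Since $\operatorname{rank}G\le n$ by (3), the claim follows. Otherwise $Ku=Qu=0$ for some unit vector $u$. For unit vectors $p,q$, replacing $(K,Q)$ by $(K+\epsilon pu^\top,Q+\epsilon qu^\top)$ changes the objective by $\epsilon^2(p^\top Gq+\lambda)+o(\epsilon^2)$. Local minimality gives the claim.

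Thus $\|G_j\|\le\sqrt n\lambda$ in every layer. Also $|\langle W_j,G_j\rangle|=\lambda\|K_j\|^2\ge\lambda\|W_j\|$. Lemma 2 with $P=e+\|W_{j+1}\|$ gives (2).

**(c)** Each step satisfies $\Delta\|W_j\|^2\le2|\langle W_j,\Delta W_j\rangle|+\|\Delta W_j\|$. Apply Lemma 2 at every step before $k$, with the common value $P=e+\Lambda_{j+1}(k)^2$. Then sum, using $\sum_{k'<k}\|W_{j+1}\|\|\Delta W_{j+1}\|\le P$. ∎

### B.3 Proof of Corollary 1

By Assumption 1, $b^L_{i\,\mathrm{opt}_i}\ne0$ at every point. Since $\|G_L\|\ge\sigma_0r\|b^L\|$, the gradient never vanishes. Every solution of (RP) therefore lies on the sphere and has a positive Lagrange multiplier. So it satisfies (2), and iterating (2) gives the first claim.

Choose $M\ge1$ with $C\log(2+M2^x)\le Mx$ for all $x\ge1$. If $R\le\operatorname{tow}(L)$, downward induction gives $\|\bar W_j\|\le M\operatorname{tow}(j)$. Hence $\|\bar W_1\|\le2M$, which bounds all first-layer logits. ∎

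## C Convergence of the Regularization Path: Proof of Theorem 2

By B.3, $\bar W_j=-G_j/\lambda$ for some $\lambda=\lambda(R)>0$, and no parameter of smaller total norm has the same risk. Pass to a subsequence along which all attention vectors converge. We argue downward in $j$ with the following hypothesis.

> $(\ast_j)$ Layer $j$ converges to a one-hot selection $\alpha^j$, and $c_{it}^j/\lambda\asymp e^{\rho_j}$ for all $t\ne\alpha_i^j$, where $\rho_j\to\infty$.

**Step 1: The top layer.** Setting the lower layers to zero and scaling up an SVM solution, which exists by F.1, drives the risk to $\mathcal L_\star$. Hence $\mathcal L(\bar W)\to\mathcal L_\star$, and layer $L$ selects $\mathrm{opt}$ in the limit. This forces $\|\bar W_L\|\to\infty$ and, by (5), $c_{it}^L\asymp1$. Since $\|\bar W_L\|\le C/\lambda$, hypothesis $(\ast_L)$ holds with $\rho_L=\log(1/\lambda)$.

**Step 2: Layer $j$ solves an SVM.** Assume $(\ast_j)$ and write $\rho=\rho_j$. For $a=(i,t)$ with $t\ne\alpha_i^j$, put $p_a=b_a^j/\lambda>0$ and $g_a=h^j_{i\alpha_i^j}-h^j_{it}$. Let $\Sigma$ be the Gram matrix of the features at the current queries. By (4),
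$$g=\Sigma p,\qquad g_a=\rho-\log p_a+O(1).$$
By F.1 and compactness, $c\|p\|^2\le p^\top g\le(\rho+C)\|p\|_1+C$. Thus $\|p\|=O(\rho)$, and so $g_a\ge(1-o(1))\rho$. If $g_a/\rho$ has a limit larger than 1, then $p_a\to0$.

Every limit point of $(p/\rho,g/\rho)$ therefore satisfies the KKT conditions of the SVM at the limiting queries. By F.1, $g/\rho\to\mathbf 1$, every $p_a\asymp\rho$, and $\bar W_j/\rho$ converges to that SVM solution.

**Step 3: Layer $j-1$ maximizes the margin.** Let $j\ge2$, and let $s$ be the limiting attention of layer $j-1$. Then $\|\bar W_j\|^2=(\Phi(s)+o(1))\rho^2$.

Suppose $s$ does not minimize $\Phi$. Choose $s'$ with positive entries and $\Phi(s')<\Phi(s)$. The features are linearly independent, so some fixed $W_1,\dots,W_{j-1}$ produce attention $s'$ in layer $j-1$. At the new queries, the gaps $g$ are realized by a matrix of squared norm
$$g^\top\Sigma(s')^{-1}g=(\Phi(s')+o(1))\rho^2.$$
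These replacements keep the risk and, for large $R$, reduce the total norm. This is a contradiction.

By F.2, $s$ is a one-hot selection $\alpha^{j-1}$ of maximal margin. In particular $\bar W_j/\rho_j\to W_j^{\rm mm}$.

**Step 4: Descending one layer.** By (5), H.2 and $p_a\asymp\rho_j$, we have $c_{it}^{j-1}/\lambda\asymp\rho_j^2$. So $(\ast_{j-1})$ holds with $\rho_{j-1}=2\log\rho_j$.

Finally, the lower layers have norm $o(\rho_L)$, so $R\sim\rho_L\|W_L^{\rm mm}\|$. Hence $\rho_j\sim2\log^{(L-j)}R$ for $j<L$. ∎

## D Convergence of Gradient Descent

### D.1 A lemma for one layer with several clocks

The upper layers drive each constraint of a lower layer at its own speed. These speeds need not be comparable at any given step, so we compare only their running totals.

Let $(A_a)$ be finitely many matrices. Suppose the problem of minimizing $\|W\|$ subject to $\langle A_a,W\rangle\ge1$ is feasible, with solution $W^{\rm mm}$. Put $N=\|W^{\rm mm}\|$ and $\theta(k)=\langle W(k),W^{\rm mm}\rangle/N^2$.

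**Lemma 3.** *Let $0<\delta\le\min(1,1/(2N))$ and $\theta(0)\ge1/\delta$. Suppose that for $k<k_*$,*
$$\Delta W(k)=\sum_ap_a(k)A_a(k),\qquad p_a(k)=\Delta\Gamma_a(k)\,e^{-\langle A_a,W(k)\rangle+\xi_a(k)},$$
*where $\|A_a(k)-A_a\|\le\delta$, $|\xi_a(k)|\le\delta\theta(k)$, $\|\Delta W(k)\|\le1$ and $\|W(k)\|\le2N\theta(k)$. Suppose the clocks $\Gamma_a\ge1$ are nondecreasing and satisfy $\Gamma_a\le\chi\Gamma$ up to time $k_*$, where $\Gamma=\min_a\Gamma_a$. Then for $k\le k_*$, with $C$ depending only on $(A_a)$ and $\chi$:*

*(i) $\Gamma(k)\le C\Gamma(0)e^{(\theta(k)-\theta(0))/2}+Ce^{(1+\delta)\theta(k)}$.*

*(ii) If $\log\Gamma(0)\le(1+\delta)\theta(0)$, then*
$$\|W(k)-\theta(k)W^{\rm mm}\|^2\le\|W(0)-\theta(0)W^{\rm mm}\|^2+C\delta\theta(k)^2.$$

**Proof.** We have $\langle A_a(k),W^{\rm mm}\rangle\ge1-N\delta$ and $p_a\ge0$. Without using the comparison of clocks, this gives
$$\sum_ap_a\le(1+C\delta)N^2\Delta\theta,\qquad\|\Delta W\|\le C\Delta\theta,\qquad0\le\Delta\theta\le1/N.\tag{7}$$
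The KKT conditions give $W^{\rm mm}=\sum_a\lambda_aA_a$ with $\lambda_a\ge0$ and $\sum_a\lambda_a=N^2$. Hence $\min_a\langle A_a,W(k)\rangle\le\theta(k)$.

(i) Put $B=2\log(2\chi)$, and group the steps by the value $r=\lfloor(\theta(k)-\theta(0))/B\rfloor$. By (7), within one group $W$ moves by at most $C$ and the $p_a$ sum to at most $C$.

Choose $a$ minimizing $\langle A_a,W\rangle$ at the first step of group $r$. Then $\langle A_a,W\rangle\le\theta+C$ throughout the group, so $\Gamma_a$ grows there by at most $Ce^{(1+\delta)(\theta(0)+rB)}$. Let $H_r$ be the supremum of $\Gamma$ up to the end of group $r$, with $H_{-1}=\Gamma(0)$. Since $\Gamma\le\Gamma_a\le\chi\Gamma$,
$$H_r\le\chi H_{r-1}+Ce^{(1+\delta)(\theta(0)+rB)}.$$
As $\chi\le e^{B/2}/2$, solving this recursion gives (i).

(ii) By (i), (7) and $\delta\theta\ge1$, we have $\log\Gamma_a(k+1)\le(1+C\delta)\theta(k)$. Apply the inequality $p\log(x/p)\le p\log y+x/y$ with $x=\Delta\Gamma_a(k)$ and $y=\Gamma_a(k+1)$. Together with (7), it gives
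$$\langle W,\Delta W\rangle\le\sum_ap_a\Big(\log\frac{\Delta\Gamma_a}{p_a}+C\delta\theta\Big)\le(1+C\delta)N^2\theta\,\Delta\theta+\sum_a\frac{\Delta\Gamma_a(k)}{\Gamma_a(k+1)}.$$
Up to time $k$, the last term sums to at most $\sum_a\log\Gamma_a(k)\le C\theta(k)$. Also $\sum\|\Delta W\|^2\le C\theta(k)$ and $2\theta\Delta\theta\le\Delta(\theta^2)$. Therefore
$$\|W(k)\|^2-\|W(0)\|^2\le N^2(\theta(k)^2-\theta(0)^2)+C\delta\theta(k)^2.$$
Conclude using $\|W-\theta W^{\rm mm}\|^2=\|W\|^2-N^2\theta^2$. ∎

### D.2 Proof of Theorem 3

Put $\theta_j=\langle W_j,W_j^{\rm mm}\rangle/\|W_j^{\rm mm}\|^2$ and
$$\mathcal C(\mu,r)=\{W:\ \theta_j\ge r\text{ and }\|W_j-\theta_jW_j^{\rm mm}\|\le\mu\theta_j\text{ for all }j\}.$$
We take $\mu$ small and then $r$ large. Constants may depend on the data, $\ell$ and $\alpha$, but not on $\mu$ or $r$.

**Step 1: Estimates in the cone.** In $\mathcal C(\mu,r)$, induction on $j$ shows that all logit gaps of layer $j$ are at least $\theta_j/2$ and that $\|z_i^j-\bar z_i^j\|\le Ce^{-r/2}$. By (5), H.1 and H.2, for unselected tokens $t$ and $\tau$,
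$$c_{it}^L\asymp1,\qquad c_{it}^j\asymp\theta_{j+1}\sum_\tau b_{i\tau}^{j+1}>0.\tag{8}$$
Since $\theta e^{-\theta/2}$ is bounded, (4) and (8) give $\|\nabla\mathcal L\|\le Ce^{-r/2}$. So any constant step size gives steps at most 1 when $r$ is large.

By (4), the updates of layer $j$ have the form in Lemma 3, with $A_{it}=e_{it}^j(\bar z_i^{j-1})^\top$, $\delta=C/r$ and $\Delta\Gamma_{it}^j=\eta_kc_{it}^j$. Start the clocks at $\Gamma_{it}^L(0)=1$, and at $\Gamma_{it}^j(0)=\theta_{j+1}(0)^2$ for $j<L$.

**Step 2: The clocks are comparable.** Suppose all iterates before $k_*$ lie in $\mathcal C(\mu,r)$. Then iterate $k_*$ lies in $\mathcal C(2\mu,r)$. We claim that for $k\le k_*$,
$$\Gamma_{it}^L(k)\asymp1+S_k,\qquad\Gamma_{it}^j(k)\asymp\theta_{j+1}(k)^2\quad(j<L).\tag{9}$$
The first relation and the upper bound in the second follow from (7) and (8).

For the lower bound, write $\theta=\theta_{j+1}$. If $\theta(k)\le2\theta(0)$, the initial value of the clock suffices. Otherwise let $k'$ be the first time with $\theta(k')\ge\theta(k)/2$. By (7), $\theta(k')\le2\theta(k)/3$.

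By the KKT conditions, the row space of $W_{j+1}^{\rm mm}$ lies in the span of $\bar z_1^j,\dots,\bar z_n^j$. By H.3, these vectors are a basis of that row space. So there is a unit vector $u$ orthogonal to all $\bar z_{i'}^j$, $i'\ne i$, with $W_{j+1}^{\rm mm}u\ne0$. Using the cone condition on the left, and (4) and (7) on the right,
$$(c-C\mu)\theta(k)\le\|(W_{j+1}(k)-W_{j+1}(k'))u\|\le C\sum_{q=k'}^{k-1}\eta_q\sum_\tau b_{i\tau}^{j+1}(q)+C\delta\theta(k).$$
The double sum is therefore at least $c\theta(k)$. Since $\theta(q)\ge\theta(k)/2$ on this range, (8) gives the lower bound in (9).

**Step 3: The iterates stay in the cone.** In part (a), take $r=R/2$. For small $\mu_0$, we have $W(0)\in\mathcal C(\mu/2,r)$ and $\theta_j(0)\le2R$ for all $j$. Thus $\log\Gamma^j(0)\le\theta_j(0)$ for large $R$. If the iterates before $k_*$ lie in $\mathcal C(\mu,r)$, Lemma 3(ii) gives, at time $k_*$,
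$$\|W_j-\theta_jW_j^{\rm mm}\|^2\le(\mu^2/4+C/r)\theta_j^2\le\mu^2\theta_j^2.$$
The $\theta_j$ are nondecreasing, so by induction the run never leaves the cone.

A run as in part (b) also stays in $\mathcal C(\mu,r)$ from some time on, and we restart it there. The last step treats both cases.

**Step 4: Limits and rates.** By (9) and Lemma 3(i), $S_k\to\infty$ forces $\theta_L\to\infty$, then $\theta_{L-1}\to\infty$, and so on. Hence Lemma 3 applies from late starting times with arbitrarily small $\delta$.

Part (i) gives $\limsup(\log\Gamma^j)/\theta_j\le1$. The hypothesis of part (ii) therefore holds at late times for every $\delta$, and we obtain $W_j/\theta_j\to W_j^{\rm mm}$.

Consequently, for each $\epsilon\in(0,1)$ we eventually have $\Delta\theta_j\le Ce^{-(1-\epsilon)\theta_j}\sum_a\Delta\Gamma_a^j$. Since $\Delta\theta_j$ is bounded, summation gives $e^{(1-\epsilon)\theta_j}=O(\Gamma^j)$. Thus $\theta_j\sim\log\Gamma^j$. By (9), $\theta_L\sim\log S_k$ and $\theta_j\sim2\log\theta_{j+1}$, which proves both parts. ∎

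### D.3 Proof of Proposition 1

Let $u,u'$ be orthonormal, and take $v=u$ and $Y_1=Y_2=1$. Consider a sufficiently small neighborhood of
$$(x_{11},x_{12},z_1)=(2u,u,u),\qquad(x_{21},x_{22},z_2)=(6u,4u,\epsilon u+u').$$
Put $e_i=x_{i1}-x_{i2}$, $g_i^j=e_i^\top W_jz_i^{j-1}$, $b_i^j=b_{i2}^j$ and $\psi(g)=1/(2+2\cosh g)$. By (4) and (5),
$$b_i^2\asymp\psi(g_i^2),\qquad b_i^1=\psi(g_i^1)\,(e_i^\top W_2e_i)\,b_i^2.$$

All increments of $W_2$ lie in a narrow convex cone around $uu^\top$, and hence so does $W_2$. With $\omega=u^\top W_2u$, we get $0\le g_1^2\le3\omega$, $g_2^2\ge7\omega$ and $e_i^\top W_2e_i\asymp\omega$. Thus $b_2^2\le Ce^{-4\omega}b_1^2$ and $\Delta\omega\asymp\eta_kb_1^2$. Since $S_k\to\infty$, we have $\omega\to\infty$, and layer 2 selects the first tokens.

Write $W_1=\beta_1e_1z_1^\top+\beta_2e_2z_2^\top$, where $\Delta\beta_i=\eta_kb_i^1\ge0$. Then $\beta_2\le C\sum\omega e^{-4\omega}\Delta\omega<\infty$. If $\beta_1$ were bounded, $\psi(g_1^1)$ would be bounded below, giving the contradiction $\beta_1\ge c\sum\omega\Delta\omega\to\infty$. So $W_1$ diverges in the direction $e_1z_1^\top$.

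At the center of the neighborhood, this direction has margin $2\epsilon>0$ for the first tokens, whereas $u(u+u')^\top/\sqrt2$ has margin $1/\sqrt2$. The ratio is below $3\epsilon$. Conditions H.1 and H.2 hold there because $W_2^{\rm mm}=uu^\top/2$. These strict inequalities persist nearby. ∎

## E Training Time

### E.1 Proof of Theorem 4

Write $w_j=W_j$, $e_i=x_{i1}-x_{i2}$ and $y_i^j=e_iz_i^j$. The logit gap of layer $j$ is $g_i^j=w_jy_i^{j-1}$, and
$$y_i^j=\mu_i+\nu_i\tanh(g_i^j/2),\qquad\mu_i=\frac{x_{i1}^2-x_{i2}^2}2,\qquad\nu_i=\frac{e_i^2}2.$$
On $\mathcal D$, for $i<n$,
$$0.29<\mu_i<0.31,\qquad\mu_n<-0.4,\qquad0.44<\nu_n<\nu_i<0.51,$$
$$\mu_i+\nu_i<\nu_n-\mu_n<1,\qquad\mu_n+\nu_n>0.04.\tag{10}$$
For all $i$ we have $|y_i^j|\le1$ and $c_0<y_i^0<0.003$, where $c_0=0.0009$.

The function $\psi(g)=1/(2+2\cosh g)$ decreases in $|g|$. It satisfies $e^{-|g|}/4\le\psi(g)\le\min(1/4,e^{-|g|})$ and $|g|\psi(g)\le1/4$. With $b_i^j=-\partial\mathcal L/\partial g_i^j$, the chain rule gives
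$$b_i^L=\frac{|\ell_i'|e_i}n\psi(g_i^L),\qquad b_i^j=2\nu_i\psi(g_i^j)w_{j+1}b_i^{j+1},\qquad-G_j=\sum_iy_i^{j-1}b_i^j.\tag{11}$$
Put $b^j=\sum_ib_i^j$. When all weights are nonnegative, we have $b_i^j\ge0$, $|G_j|\le b^j$, and $y_i^j>0.29$ for $i<n$ and $j\ge1$.

**Step 1: The first $n-1$ sequences dominate.** Assume all weights are nonnegative. Call layer $j\ge1$ *blocked* if $-y_n^j\ge y_i^j$ for all $i<n$. We make three observations.

1. If $|g_i^j|\le0.1$ for all $i$, then layer $j$ is blocked. Indeed, $y_i^j<0.34$ for $i<n$, while $-y_n^j>0.37$.

2. If layer $j<L$ is blocked, so is layer $j+1$. Indeed, $-g_n^{j+1}\ge g_i^{j+1}\ge0$, and (10) gives $-\mu_n+\nu_n\vartheta\ge\mu_i+\nu_i\vartheta$ for all $\vartheta\in[0,1]$.

3. If layer $j$ is blocked, then $b_n^j/\psi(g_n^j)\le\kappa\,b_i^j/\psi(g_i^j)$ for $i<n$. This follows from observation 2 by comparing factors in
$$\frac{b_i^j}{\psi(g_i^j)}=\frac{|\ell_i'|e_i}n\prod_{r>j}2\nu_iw_r\psi(g_i^r).\tag{12}$$

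Now let $j\ge2$, and suppose that layer $j-1$ is blocked or that $w_j\le0.1$. In both cases layer $j$ is blocked and $\psi(g_n^j)\le2\psi(g_i^j)$. Since $n-1\ge40\kappa$, we get $b_n^j\le\frac1{20}\sum_{i<n}b_i^j$. By (11),
$$-G_j\ge0.24\sum_{i<n}b_i^j\ge b^j/5.\tag{13}$$
For the first layer, $-G_1\ge c_0b^1$ always holds.

Thus a weight in $[0,0.1]$ cannot decrease. Each coordinate moves by at most $0.05$ per step. So all weights stay nonnegative, and a weight that reaches $0.05$ never falls below it. This also holds for the layerwise method.

**Step 2: Proof of (a).** Let $k_*$ be the first time with $w_1>33$. Before $k_*$, all layers are blocked by observations 1 and 2. So sequence $n$ is misclassified and all weights are nondecreasing. We may assume $k_*<\infty$.

For $k<k_*$ and $2\le j<L$, we have $|g_i^j|\ge0.29w_j$ for every $i$. By (11) and (13),
$$\Delta w_j\le\eta_kb^j\le6e^{-w_j/4}w_{j+1}\Delta w_{j+1},\qquad\Delta w_1\le0.003\,\eta_kb^1\le0.004\,w_2\Delta w_2.$$
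Since $\Delta w_j\le1/20$, the first inequality gives $\Delta(e^{w_j/4})\le\Delta(w_{j+1}^2)$. Summing both inequalities up to $k_*$ yields
$$w_{j+1}(k_*)^2\ge e^{w_j(k_*)/4}-2,\qquad w_2(k_*)^2\ge\frac{32}{0.002}>120^2.$$
For $x\ge120$ we have $\sqrt{e^{x/4}-2}\ge8\cdot2^{x/8}$. So $u_j=w_j(k_*)/8$ satisfies $u_2\ge15$ and $u_{j+1}\ge2^{u_j}$, whence $u_L\ge\operatorname{tow}(L)$. Since $w_L(k_*)\le1+k_*/20$, we conclude that $k_{\rm fit}\ge k_*>\operatorname{tow}(L)$.

It remains to treat constant step sizes. While all layers are blocked, each factor of the product in (12) is at most $1.02/(4\cdot0.29)<0.9$. Hence $\|\nabla\mathcal L\|\le\sum_jb^j\le3M_1$. By induction, $\eta\le1/(60M_1)$ gives steps at most $1/20$ until $k_*$, so the same argument applies.

**Step 3: Proof of (b).** Fix $M\ge10^4$. By (10), if $w_j\ge M$ and $y_i^{j-1}\ge c_0$, then $g_i^j\ge9$ and $y_i^j\ge0.03$.

Let $k_0=0$, and let $k_j$ be the first $k\ge k_{j-1}$ with $w_j(k)\ge M$. By induction on $j$, from time $k_{j-1}$ onward all $y_i^{j-1}\ge c_0$, and therefore
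$$-G_j\ge c_0b^j.\tag{14}$$
In particular $w_j$ stays at least $M$ after $k_j$, and $k_{\rm fit}\le k_L$.

Put $B_j(k)=\sum_{k'<k}\eta_{k'}b^j(k')$, read as a limit if $k=\infty$. Then $w_j\le1+B_j$. By (14),
$$B_j(k_j)\le B_j(k_{j-1})+(M+1)/c_0.$$
By (11),
$$\tfrac15e^{-w_j}w_{j+1}b^{j+1}\le b^j\le w_{j+1}b^{j+1}.\tag{15}$$
The steps with $w_{j+1}<0.05$ form an initial segment, and by (13) they contribute at most $1/2$ to $B_{j+1}$. For the other steps, use the left side of (15). This gives $B_{j+1}(k)\le Ce^{2B_j(k)}$ for all $k$.

So $E_j=B_j(k_j)$ satisfies $E_1\le C$ and $E_{j+1}\le Ce^{2E_j}$. For a large constant $C'$, this implies $C'(1+E_{j+1})\le2^{C'(1+E_j)}$. Hence $E_L\le\operatorname{tow}(L+C)$.

Since $b^L\ge ce^{-w_L}$, we have $S_{k_L}\le Ce^{2E_L}$. The right side of (15) gives $1+B_j\le(1+B_{j+1})^2$, so the path up to $k_L$ has length at most $L(1+E_L)^{2^L}$. Each step of normalized or clipped GD has either length $1/20$ or step size $\eta$. Therefore $k_L\le\operatorname{tow}(L+C)$.

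As $M$ was arbitrary, all weights diverge. Every layer then selects the first token of every sequence, so the risk tends to $\mathcal L_\star$.

**Step 4: Proof of (c).** If all weights above layer $j$ are positive, then $b^j>0$. By Step 1, after one more iteration $w_j\ge0.05$ permanently. So after $L$ iterations every $b^j$ stays positive. By (14), $w_j$ then grows by $1/20$ at each iteration from $\max(L,k_{j-1})$ onward. Taking $M=10^4$ gives $k_{\rm fit}\le k_L\le(20M+2)L$. ∎

### E.2 Proof of Corollary 2

Fix a dataset in $\mathcal D$ and put $\bar x_i=(x_{i1}+x_{i2})/2$. Take a Sylvester–Hadamard matrix of order between $L+1$ and $2(L+1)$, and keep $L+1$ columns, indexed $0,\dots,L$. A uniformly random row $\xi$ satisfies $\mathbb E[\xi_r\xi_{r'}]=\mathbf 1\{r=r'\}$.

Use an orthonormal basis $q_0,\dots,q_L,a_1,\dots,a_L,u_1,\dots,u_L$. Set $V_j=q_ju_j^\top$ and $v=q_L$. For each $i$ and each pair of rows $(\xi,\pi)$, include the sequence with label $\xi_L$ and tokens
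$$x_0=\xi_0z_iq_0,\qquad x_\pm=\sum_{j=1}^L\Big[\pm\frac{e_i}2\pi_j\xi_{j-1}a_j+\xi_j\Big(\bar x_i\pm\frac{e_i}2\pi_j\Big)u_j\Big].$$

Suppose $W_j=w_ja_jq_{j-1}^\top$ for all $j$. The layers change only the $q$-coordinates, and those of $x_+$ and $x_-$ remain equal. By induction, the query token has logit gap $\pi_jg_i^j$ in layer $j$, and after that layer it equals $\sum_{r\le j}\xi_rz_i^rq_r$. The label times the prediction is thus $z_i^L$, as in the scalar model.

At such weights, keys read only $a$-coordinates and values read only $u$-coordinates. The $q$-coordinates of the context tokens therefore do not affect the prediction, and only the query token's attention contributes to the gradient. Hence
$$-G_j=\sum_ib_i^je_i\,\mathbb E_{\xi,\pi}\Big[\pi_j\sum_{r=1}^L\pi_r(\xi_{r-1}a_r+\xi_ru_r)\sum_{r'<j}\xi_{r'}z_i^{r'}q_{r'}^\top\Big]=\Big(\sum_iy_i^{j-1}b_i^j\Big)a_jq_{j-1}^\top.$$
Here averaging over $\pi$ leaves only $r=j$. Averaging over $\xi$ then leaves only the $a_j$ term with $r'=j-1$.

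This is the scalar gradient (11), with the same norm. From zero, each method therefore keeps the form $W_j=w_ja_jq_{j-1}^\top$ and reproduces its scalar trajectory. Theorem 4 applies. ∎
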